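# The Perspective Relaxation of Euclidean Quadratic Facility Location Has Integrality Gap 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case strength of the perspective relaxation of the separable quadratic uncapacitated facility location problem when the cost coefficients are proportional to distances. Günlük and Linderoth observed that this relaxation is nearly exact on random planar instances. We first exhibit an instance with two facilities whose optimal value is 4/3 times the perspective bound. We then prove that no Euclidean instance, of any size or dimension, is worse. The same holds in every metric that satisfies Ptolemy's inequality. The proof rounds a fractional solution with a distribution of minimum Coulomb energy and adapts an argument of Lieb on the ionization of molecules. In arbitrary metrics we show that the gap lies between 4/3 and 29/20. Finally, when the square is replaced by a power $p\ge 3$, we determine the gap over all metrics exactly: it is $1/(1-(p-1)p^{-p/(p-1)})$.

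**Key words.** Mixed-integer nonlinear programming – perspective relaxation – integrality gap – facility location

## 1. Introduction

The perspective reformulation convexifies the terms of a separable objective one at a time, each together with its indicator variable. This gives the convex hull when the terms do not interact. In applications they do interact, and one would like to know how much a stronger formulation could still gain. We answer this question for the first application of Günlük and Linderoth [11], the separable quadratic uncapacitated facility location problem (SQUFL) with Euclidean distances.

An instance has a finite nonempty set $M$ of facilities with fixed costs $c_i\ge0$, a finite nonempty set $N$ of customers with weights $w_j\ge 0$, and a metric $d$ on the disjoint union of $M$ and $N$. Distinct elements may be at distance zero. For an exponent $p\ge2$, the *perspective relaxation* is

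$$
z_P=\min\Big\{\sum_{i\in M}c_iz_i+\sum_{j\in N}w_j\sum_{i\in M}d(i,j)\frac{x_{ij}^p}{z_i^{p-1}}\ \Big|\ \sum_{i\in M}x_{ij}=1\ \ \forall j,\quad 0\le x_{ij}\le z_i\le 1\ \ \forall i,j\Big\},\tag{1}
$$

where $0/0=0$. Requiring $z\in\{0,1\}^M$ gives the facility location problem itself, and we denote its value by $z^*$. The SQUFL is the case $p=2$. The instances of [11] have $w_j=50$ and lie in the Euclidean unit square.

The *integrality gap* of a class of instances is the least $\rho$ such that $z^*\le\rho z_P$ throughout the class. A metric is *Ptolemaic* if any four points satisfy

$$
d_{12}\,d_{34}\le d_{13}\,d_{24}+d_{14}\,d_{23}.\tag{2}
$$

Euclidean spaces of every dimension are Ptolemaic. So are trees and, more generally, CAT(0) spaces [6]. Our main result is the following.

**Theorem 1.** *For $p=2$, every instance with a Ptolemaic metric satisfies $z_P\ge\frac34z^*$. Equality holds for an instance on the real line with $z^*=1$.*

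On these instances, therefore, no cutting planes or extended formulation can raise the perspective bound by more than one third, and sometimes the full third is available. The same method gives two results for arbitrary metrics. Let

$$
\theta_p=\max_{\tau\ge0}\,(\tau-\tau^p)=(p-1)\,p^{-p/(p-1)},\qquad \rho_p=\frac1{1-\theta_p},
$$

so that $\rho_2=4/3$ and $\rho_3\approx1.626$.

**Theorem 2.** *For $p=2$, the integrality gap over all metric instances is at least $4/3$ and at most $29/20$.*

**Theorem 3.** *For every real $p\ge3$, the integrality gap over all metric instances is exactly $\rho_p$.*

The SQUFL is due to Günlük, Lee and Weismantel [10], and relaxation (1) comes from the line of work of Ceria and Soares [2], Frangioni and Gentile [7] and Günlük and Linderoth [11]. The root gaps reported in [11] are about one percent or less, and Fischetti, Ljubić and Sinnl [5] later used the reformulation to solve much larger instances. Later theory includes convex hulls for nonseparable quadratics [16] and an analysis of the perspective relaxation of a single quadratic constraint [8]. We know of no published bound on the integrality gap of (1) that is independent of the size of the instance.

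For linear costs, the gap over all metrics is now known to be $1.463\ldots$. The lower bound comes from the instances of Guha and Khuller [9]. For the upper bound and its recent history, which starts from the rounding of Byrka et al. [1], see Hajiaghayi, Mahdian and Mirrokni [12]. Theorem 2 shows that the quadratic problem has a strictly smaller gap than the linear one.

Section 2 presents the extremal instance. Section 3 develops the rounding and the geometric inequalities behind it, and Section 4 explains which ideas come from earlier work. In Section 5 we apply these tools to prove the three theorems. Section 6 lists what remains open.

## 2. An Instance with Two Facilities

### 2.1. The Lower Bound

The lower bounds in all three theorems come from one instance.

**Lemma 1.** *For every $p\ge 2$ there is an instance on the real line with $z^*=1$ and $z_P\le1/\rho_p$.*

*Proof.* Place one customer of weight 1 at the origin. Facility 1 is also at the origin and has $c_1=1$. Facility 2 is at distance 1 and has $c_2=0$. An integral solution either pays 1 to open facility 1 or pays 1 to ship from facility 2, so $z^*=1$.

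For $\tau\in[0,1]$, the point with $z_1=x_{11}=1-\tau$, $z_2=1$ and $x_{21}=\tau$ is feasible in (1) and costs $1-\tau+\tau^p$. The best choice of $\tau$ gives $1-\theta_p$. ∎

Nearly the same gap occurs within the parameter ranges used in [11]. Put 50 customers of weight 50 at a facility of cost 100, and put a facility of cost 1 at distance $1/25$. For $p=2$ this gives $z^*=100$ and $z_P\le76$.

### 2.2. The Role of the Assumptions

Both the perspective terms and the metric are needed for a constant gap. Let $p=2$.

First place $k^2$ facilities of cost $1/k^2$ on a unit circle, with one customer of weight 1 at the center. Opening $\ell$ facilities costs $\ell/k^2+1/\ell\ge2/k$ in total. The natural relaxation, which has $x_{ij}^2$ in place of $x_{ij}^2/z_i$, attains $2/k^2$ at $x_{i1}=z_i=1/k^2$. Its gap is thus unbounded even in the plane.

Next allow arbitrary coefficients in place of $w_jd(i,j)$. Take $2k$ facilities of unit cost and one customer for each set of $k$ facilities. The customer has coefficient 0 on that set and $k(k+1)$ elsewhere. Setting every $z_i=1/k$ shows that $z_P\le2$. If at most $k$ facilities are open, some customer pays at least $k+1$. Hence $z^*\ge k+1$.

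## 3. Rounding by Minimum Energy

In proving $z^*\le\rho z_P$ we may assume that distinct elements are at positive distance. Indeed, add $\varepsilon$ to all distances between distinct elements. This preserves the triangle inequality. It also preserves (2), since each of $d_{12}$ and $d_{34}$ is at most half of $d_{13}+d_{24}+d_{14}+d_{23}$. The cost of a feasible point of (1) grows by at most $\varepsilon\sum_jw_j$, so the general case follows as $\varepsilon\to0$.

From now on let $r=p-1$ and $D=d^{1/r}$, which is again a metric. In the quadratic case $r=1$ and $D=d$. Fix $\rho\ge1$ and a feasible point $(x,z)$ of (1), and let $y_i=\min\{1,\rho z_i\}$.

### 3.1. The Distribution

Define the *energy* of a set $S\subseteq M$ by

$$
\mathcal E(S)=\sum_{\{i,k\}\subseteq S,\ i\ne k}\frac1{D(i,k)}.
$$

Among all probability distributions on subsets of $M$ with $\Pr[i\in S]=y_i$ for every $i$, let $\mu$ be one of minimum expected energy. It exists because these distributions form a nonempty polytope. Note that $\mu$ is defined from $y$ and the distances between facilities alone. We use its optimality only through the following exchange property.

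**Lemma 2.** *Let $A$ and $B$ be in the support of $\mu$, and let $P=A\setminus B$ and $Q=B\setminus A$. Then*

$$
\sum_{k\in P\setminus\{i\}}\frac1{D(i,k)}\ \le\ \sum_{b\in Q}\frac1{D(i,b)}\qquad\forall i\in P.\tag{3}
$$

*Furthermore, the empty set is not in the support of $\mu$.*

*Proof.* Move a small probability from $A$ to $A\setminus\{i\}$, and the same probability from $B$ to $B\cup\{i\}$. The marginals are unchanged, so the expected energy cannot decrease. The terms involving $A\cap B$ cancel, and (3) remains.

If the empty set were in the support, then (3) with $B=\emptyset$ would show that every set in the support has at most one element. This would give $\sum_iy_i<1$, whereas $\sum_iy_i\ge\sum_iz_i\ge1$. ∎

### 3.2. A Condition on Pairs of Sets

Fix a customer $j$. Let $a_i=1/D(i,j)$ and $a(S)=\sum_{i\in S}a_i$. When a nonempty set $S$ is open, shipping the fraction $a_i/a(S)$ from each $i\in S$ costs $a(S)^{-r}$ per unit of weight. In the relaxation, the corresponding cost is

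$$
f_j=\sum_{i\in M}\frac{x_{ij}^p}{a_i^r\,z_i^r}.
$$

For a multiplier $\lambda\ge0$ and $a>0$, define

$$
h_\lambda(a)=\max_{0\le \tau\le1}\big(\lambda \tau-\tau^p/a^r\big).
$$

This function is nonnegative and convex in $\lambda$. Dropping the bound $\tau\le1$ gives the first relation below, and the sign of the derivative at $\tau=1$ gives the second:

$$
h_\lambda(a)\le\theta_p\lambda^{p/r}a,\qquad\qquad h_\lambda(a)=\lambda-a^{-r}\quad\text{if }\lambda a^r\ge p.\tag{4}
$$

Taking $\tau=x_{ij}/z_i$ shows that the $i$th term of $f_j$ is at least $\lambda x_{ij}-z_ih_\lambda(a_i)$. Therefore

$$
f_j\ge\lambda-\sum_{i\in M}z_ih_\lambda(a_i).\tag{5}
$$

**Definition 1.** Nonempty sets $A,B\subseteq M$ are *$\rho$-compatible* for customer $j$ if there is a $\lambda\ge0$ such that, for both $S=A$ and $S=B$,

$$
a(S)^{-r}+\sum_{i\in S\setminus(A\cap B)}h_\lambda(a_i)\ \le\ \rho\lambda-\rho\sum_{i\in A\cap B}h_\lambda(a_i).\tag{6}
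$$

Because the multiplier is a single number, it suffices to examine two sets at a time.

**Lemma 3.** *Suppose that any two sets in the support of $\mu$, not necessarily distinct, are $\rho$-compatible for every customer. Then $z^*$ is at most $\rho$ times the cost of $(x,z)$ in (1).*

*Proof.* The set $F=\{i:y_i=1\}$ is contained in every set of the support. Fix a customer $j$. For $S$ in the support, let $I_S$ be the set of all $\lambda\ge0$ with

$$
a(S)^{-r}+\sum_{i\in S\setminus F}h_\lambda(a_i)\le\rho\lambda-\rho\sum_{i\in F}h_\lambda(a_i).
$$

By convexity of $h_\lambda$ in $\lambda$, each $I_S$ is an interval. As $F\subseteq A\cap B$, $\rho\ge1$ and $h_\lambda\ge0$, a multiplier that satisfies (6) lies in $I_A\cap I_B$. Finitely many pairwise intersecting intervals have a common point, which we call $\lambda$.

Now take expectations, and use $y_i=\rho z_i$ for $i\notin F$ and $z_i\le1$ for $i\in F$. Together with (5), this gives

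$$
\mathbb E\big[a(S)^{-r}\big]\le\rho\Big(\lambda-\sum_{i\in M}z_ih_\lambda(a_i)\Big)\le\rho f_j.
$$

This holds for every customer, and the expected fixed cost is $\sum_ic_iy_i\le\rho\sum_ic_iz_i$. Some set in the support therefore has the required total cost. ∎

### 3.3. Consequences of the Exchange Property

Inequality (3) compares $P$ and $Q$ at the locations of the facilities in $P$. We need a comparison at the location of an arbitrary customer. Call a metric *$\kappa$-Ptolemaic* if (2) holds with its right side multiplied by $\kappa$. We first recall a known fact (see [6]) with a short proof.

**Lemma 4.** *If $d$ is any metric, then $\sqrt d$ is Ptolemaic and $d$ is 2-Ptolemaic.*

*Proof.* After exchanging points 3 and 4 if necessary, assume that $d_{13}d_{23}\le d_{14}d_{24}$. Then

$$
\begin{aligned}
d_{12}d_{34}&\le d_{13}d_{34}+d_{23}d_{34}\le d_{13}(d_{23}+d_{24})+d_{23}(d_{13}+d_{14})\\
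&\le\big(\sqrt{d_{13}d_{24}}+\sqrt{d_{14}d_{23}}\big)^2\le2\,(d_{13}d_{24}+d_{14}d_{23}).
\end{aligned}
$$

Both claims follow. ∎

The next lemma is the main step.

**Lemma 5.** *Let $D$ be $\kappa$-Ptolemaic, and let $P,Q\subseteq M$ be disjoint nonempty sets that satisfy (3). For a customer $j$, let $\alpha=a(P)$ and $\beta=a(Q)$. Then*

$$
\alpha^2\le2\kappa\alpha\beta+\sum_{i\in P}\Big(a_i^2+\beta\min\{a_i,\beta/4\}\Big).\tag{7}
$$

*Proof.* For $i\in P$, let $U_i$ be the right side of (3). Define a probability vector $\pi^i$ on $Q$ by $\pi^i_b=1/(D(i,b)\,U_i)$. Equip $\mathbb R^Q$ with the inner product $\langle\xi,\eta\rangle=\sum_{b}\xi_b\eta_b/a_b$. The Cauchy–Schwarz inequality gives

$$
\|\xi\|_1^2\le\beta\,\langle\xi,\xi\rangle.\tag{8}
$$

We will apply this to $\xi=\sum_ia_i\pi^i$, for which $\|\xi\|_1=\alpha$.

We first bound the off-diagonal terms of $\langle\xi,\xi\rangle$. For distinct $i,k\in P$ and for $b\in Q$,

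$$
D(j,b)\,D(i,k)\le\kappa\big(D(j,i)\,D(k,b)+D(j,k)\,D(i,b)\big).
$$

Multiplying by $a_ia_k\pi^i_b\pi^k_b/D(i,k)$ and summing over $b$ gives

$$
a_ia_k\langle\pi^i,\pi^k\rangle\le\frac{\kappa}{D(i,k)}\Big(\frac{a_i}{U_i}+\frac{a_k}{U_k}\Big).
$$

We sum over ordered pairs and use (3) to obtain

$$
\sum_{i\ne k}a_ia_k\langle\pi^i,\pi^k\rangle\le2\kappa\sum_{i\in P}\frac{a_i}{U_i}\sum_{k\in P\setminus\{i\}}\frac1{D(i,k)}\le2\kappa\alpha.\tag{9}
$$

Next consider a diagonal term. Fix $i$, write $\pi=\pi^i$, and let $\sigma$ be the probability vector with $\sigma_b=a_b/\beta$. As $\langle\sigma,\pi\rangle=\langle\sigma,\sigma\rangle=1/\beta$, the number $\Delta=\langle\pi,\pi\rangle-1/\beta$ satisfies

$$
\Delta=\langle\pi-\sigma,\pi-\sigma\rangle=\sum_{b\in Q}(\pi_b-\sigma_b)\,D(j,b)\,\pi_b.
$$

Let $e_b=(D(j,b)-D(i,b))\,\pi_b$. The product $D(i,b)\pi_b$ does not depend on $b$, and the entries of $\pi-\sigma$ sum to zero. Hence $\Delta=\sum_b(\pi_b-\sigma_b)(e_b-\bar e)$ for every constant $\bar e$.

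By the triangle inequality, $|e_b|\le\pi_b/a_i$, so any two of the numbers $e_b$ differ by at most $1/a_i$. Choosing $\bar e$ as the midpoint of their range yields

$$
\Delta\le\frac{\|\pi-\sigma\|_1}{2a_i}.
$$

We have $\|\pi-\sigma\|_1\le2$, and (8) gives $\|\pi-\sigma\|_1\le\sqrt{\beta\Delta}$. Therefore $a_i^2\Delta\le\min\{a_i,\beta/4\}$, that is,

$$
\beta\,a_i^2\langle\pi^i,\pi^i\rangle\le a_i^2+\beta\min\{a_i,\beta/4\}.\tag{10}
$$

Substituting (9) and (10) into (8) proves (7). ∎

Only three consequences of (3) will be needed. They involve the largest term of $\alpha$ and the sum of the remaining terms.

**Lemma 6.** *In the setting of Lemma 5, let $u=\max_{i\in P}a_i$, $v=\alpha-u$, $s=u/\beta$ and $t=v/\beta$.*

*(i) If $\ell\ge\max\{1,s\}$, then $s+t\le2\kappa+\ell+1/(4\ell)$.*

*(ii) If $\kappa=1$ and $t\ge1$, then $(s-1)(t-1)\le5/4$.*

*(iii) If $s>1$ and $D^q$ is a metric, where $q\in\{1,2\}$, then $t^q(s^q-1)\le s^q+\min\{s,t\}^q$.*

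*Proof.* We first observe that if $L\ge\beta$ and $0<a\le L$, then

$$
a^2+\beta\min\{a,\beta/4\}\le a\Big(L+\frac{\beta^2}{4L}\Big).\tag{11}
$$

Indeed, the factor in parentheses is at least $5\beta/4$, which settles the case $a\le\beta/4$. On $[\beta/4,L]$, the convex function $a+\beta^2/(4a)$ is at most that factor at both endpoints.

(i) Apply (11) with $L=\ell\beta$ to every term of the sum in (7), and divide by $\alpha\beta$.

(ii) The term of the sum in (7) that belongs to $u$ is at most $u^2+\beta^2/4$. By (11) with $L=v$, the other terms add up to at most $v^2+\beta^2/4$. Hence $2uv\le2(u+v)\beta+\beta^2/2$, which is the claim.

(iii) Let $i\in P$ have $a_i=u$. For $k\in P\setminus\{i\}$ we have $a_k\le\min\{u,v\}$, and for $b\in Q$ we have $a_b\le\beta$. The triangle inequality for $D^q$ therefore gives

$$
D(i,k)^q\le a_k^{-q}+u^{-q}\le a_k^{-q}\Big(1+\frac{\min\{s,t\}^q}{s^q}\Big),\qquad
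D(i,b)^q\ge a_b^{-q}-u^{-q}\ge a_b^{-q}\Big(1-\frac1{s^q}\Big).
$$

Substitute these bounds into (3) and raise both sides to the power $q$. ∎

## 4. Connections to Earlier Work

### 4.1. Coulomb Systems

The problem that defines $\mu$ is a finite version of *grand-canonical optimal transport*, in which the expected interaction energy is minimized at a prescribed density while the number of particles may vary. Di Marino, Lewin and Nenna [4] study this problem and bound how much that number can vary at an optimum. Lemma 2 is an instance of the usual monotonicity property of optimal transport plans.

The device behind (9) comes from Lieb's proof [13] that a molecule with $K$ nuclei of total charge $Z$ binds fewer than $2Z+K$ electrons. Lieb weights each electron by the reciprocal of a nuclear potential and then applies the triangle inequality. Here $P$ plays the part of the electrons and $Q$ that of the nuclei. Our argument is in effect carried out after an inversion centered at the customer, which is why Ptolemy's inequality replaces the triangle inequality. What we add is this weighted form, the diagonal estimate (10), and their use for rounding through Lemma 3.

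### 4.2. Selfish Routing

The number $\rho_p$ is the price of anarchy of selfish routing when the latencies are polynomials of degree $p-1$ with nonnegative coefficients. This was shown by Roughgarden and Tardos [15] for $p=2$ and by Roughgarden [14] in general. The instance of Lemma 1 is Pigou's two-link network, with a fixed cost in place of the constant latency. The first inequality in (4) is the standard estimate in that subject; see Correa, Schulz and Stier-Moses [3].

The routing bounds hold for arbitrary nonnegative coefficients. By Section 2.2 ours do not, so a geometric argument is unavoidable.

## 5. Applications

By Lemmas 1 and 3, each theorem follows once we show that any two sets $A,B$ in the support of $\mu$ are $\rho$-compatible for any given customer. We begin with notation common to the three proofs.

Multiplying $D$ by a constant $\gamma>0$ and $\lambda$ by $\gamma^r$ multiplies both sides of (6) by $\gamma^r$. We may therefore assume that $a(A)\ge a(B)=1$. Let $P=A\setminus B$ and $Q=B\setminus A$, and define $\alpha,\beta,u,v$ as above, with $u=0$ if $P$ is empty. Then $0\le\beta\le1$, $a(A\cap B)=1-\beta$, and

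$$
K:=a(A)=1-\beta+u+v\ \ge\ \max\{1,\,u+v\}.
$$

If $\beta=0$, then (3) shows that $|P|\le1$, so $v=0$. If $\beta>0$, then $\alpha\ge\beta>0$, and Lemma 6 applies with $s=u/\beta$ and $t=v/\beta$.

Given $\lambda$, set

$$
\theta=\theta_p\lambda^{p/r},\qquad R=\rho\lambda-\rho\theta(1-\beta),\qquad T=K^{-r}+\sum_{i\in P}h_\lambda(a_i).
$$

By (4), the right side of (6) is at least $R$. The left side is at most $1+\theta\beta$ for $S=B$, and it equals $T$ for $S=A$. It is thus enough to find a $\lambda$ with

$$
1+\theta\beta\le R\qquad\text{and}\qquad T\le R.\tag{12}
$$

Two bounds on $T$ also follow from (4):

$$
T\le1+\theta\beta+\psi(K),\qquad\text{where }\ \psi(K)=\theta(K-1)+K^{-r}-1,\tag{13}
$$

$$
T\le\lambda+\theta v-\big(u^{-r}-(u+v)^{-r}\big)\le\lambda+\theta v\qquad\text{if }\lambda u^r\ge p.\tag{14}
$$

For $p=2$ we have $\psi(K)=(K-1)(\theta-1/K)$.

### 5.1. Quadratic Costs in Ptolemaic Metrics

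*Proof of Theorem 1.* Here $\kappa=1$. Take $\rho=4/3$ and $\lambda=1$, so that $\theta=1/4$ and $R=1+\beta/3$. The first inequality in (12) is clear. By (13), the second holds whenever $\psi(K)\le\beta/12$.

This is the case if $K\le4$, since then $\psi(K)\le0$. It is also the case if $\alpha\le17\beta/4$. Then $K-1\le13\beta/4$ and $K\le17/4$, so $\psi(K)\le\frac{13\beta}{4}\cdot\frac1{68}\le\frac\beta{12}$.

Assume from now on that $K>4$ and $\alpha>17\beta/4$. If $\beta=0$, then $v=0$ and $u>3$, and (14) gives $T\le1=R$. So let $\beta>0$, which means that $s+t>17/4$.

We claim that $t<2$. If $s\le t$, then Lemma 6(i) with $\ell=(s+t)/2$ gives $s+t\le4+1/(s+t)<17/4$, a contradiction. Hence $s>t$. If $t\ge2$, then

$$
(s-1)(t-1)=(s-2)(t-2)+s+t-3>5/4,
$$

contrary to Lemma 6(ii). This proves the claim.

It follows that $u=K-1+\beta-v>3-\beta\ge2$, so (14) applies and gives

$$
T-R\le\frac v4-\frac\beta3-\frac{v}{u(u+v)}=\frac{\beta(3t-4)}{12}-\frac{t}{\beta\,s(s+t)}.
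$$

The right side is nonpositive if $t\le4/3$. As $\beta\le1$, it remains to show that $s(s+t)(3t-4)\le12t$ for $4/3<t<2$. Lemma 6(ii) gives

$$
s\le\frac{t+1/4}{t-1},\qquad s+t\le\frac{t^2+1/4}{t-1}.
$$

Moreover, $3t-4\le\frac94(t-1)^2$, because the difference is $(3t-5)^2/4$. In the given range we have $t+\frac14\le\frac94$ and $t^2+\frac14\le\frac{17}8t$. Therefore

$$
s(s+t)(3t-4)\le\frac94\cdot\frac94\cdot\frac{17}8\,t<12t.
$$

Thus (12) holds in every case, and $z^*\le\frac43z_P$. The instance of Lemma 1 attains equality. ∎

### 5.2. Quadratic Costs in Arbitrary Metrics

Without (2), the set $P$ can be larger relative to $Q$, and we use a smaller multiplier.

*Proof of Theorem 2.* By Lemma 4 we may take $\kappa=2$. We first show that

$$
\alpha\le\tfrac{25}4\beta\qquad\text{or}\qquad v\le2\beta.\tag{15}
$$

This is clear if $\beta=0$. For $\beta>0$ there are four cases, and the last three use Lemma 6(iii) with $q=1$.

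- If $s\le2$, then Lemma 6(i) with $\ell=2$ gives $s+t\le49/8$.
- If $2<s\le3$, then $t\le2s/(s-1)$. As $(s-2)(s-3)\le0$, this gives $s+t\le6$.
- If $3<s\le4$, then $t\le s/(s-2)$. As $(s-3)(s-4)\le0$, this gives $s+t\le6$.
- If $s>4$, then $t\le s/(s-2)\le2$.

Now take $\rho=29/20$ and $\lambda=(9-\beta)/10$, so that $\theta=(9-\beta)^2/400$. With $g=1-\beta$ we have $\theta\le\frac4{25}+\frac{17}{400}g\le\frac{81}{400}$. Hence

$$
R-1-\theta\beta=\frac4{25}+\frac{29}{200}g-\theta-\frac9{20}g\theta\ \ge\ g\Big(\frac{29}{200}-\frac{17}{400}-\frac9{20}\cdot\frac{81}{400}\Big)\ge0.
$$

This is the first inequality in (12). For the second, it suffices to show that $T\le1+\theta\beta$. By (13), this holds if $\theta K\le1$.

If $\alpha\le25\beta/4$, then $\theta K\le(9-\beta)^2(4+21\beta)/1600$. The right side increases on $[0,1]$ and equals 1 at $\beta=1$, so $\theta K\le 1$.

By (15), the only case left is $v\le2\beta$ and $K>1/\theta=4/\lambda^2$. Then $u\ge K-2>4/\lambda^2-2\ge2/\lambda$, since $\lambda\le1$. So (14) gives $T\le\lambda+2\theta\beta$. Finally,

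$$
400\,\theta\beta\le\beta(81-17\beta)\le40(1+\beta)=400(1-\lambda),
$$

and therefore $T\le1+\theta\beta$. ∎

A minimum-energy distribution need not achieve $4/3$ in every metric. Consider the shortest-path metric of the graph $K_{2,3}$. Its smaller side consists of a customer $j$ and a facility $b$, and its larger side consists of facilities $1,2,3$. Let every $z_i=3/8$, so that $\rho=4/3$ gives $y_i=1/2$.

Every set $S$ of facilities satisfies $\mathcal E(S)\ge|S\setminus\{b\}|+\frac32|S\cap\{b\}|-\frac32$, with equality for $\{b\}$ and for $\{1,2,3\}$. Choosing one of these two sets uniformly at random therefore minimizes the expected energy. The customer's expected cost is then $7/6$. Taking $x_{ij}$ proportional to $a_i$ is feasible and gives $f_j=16/21$, so the ratio is $49/32$. This is a limitation of the rounding, and it does not show that the gap exceeds $4/3$.

### 5.3. Higher Powers in Arbitrary Metrics

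When $p\ge3$, Ptolemy's inequality for $D$ holds automatically.

*Proof of Theorem 3.* As $r\ge2$, the function $D^2=d^{2/r}$ is a metric. By Lemma 4, $D$ is Ptolemaic, so we may use Lemma 6 with $\kappa=1$ and $q=2$. We first show that

$$
\alpha\le\tfrac{11}3\beta\qquad\text{or}\qquad v\le\sqrt2\,\beta.\tag{16}
$$

This is clear if $\beta=0$. For $\beta>0$ there are three cases.

- If $s\le3/2$, then Lemma 6(i) with $\ell=3/2$ gives $s+t\le11/3$.
- If $3/2<s\le2$, then Lemma 6(iii) gives $s+t\le s+\sqrt2\,s/\sqrt{s^2-1}$. The right side is convex in $s$, and its values $\frac32+\sqrt{18/5}$ and $2+\sqrt{8/3}$ at the endpoints are both below $11/3$.
- If $s>2$, then Lemma 6(iii) gives $t^2\le s^2/(s^2-2)\le2$.

Take $\rho=\rho_p$ and $\lambda=1$. Then $\theta=\theta_p$ and $R=1+\rho\theta\beta$, so the first inequality in (12) holds. By (13), the second holds whenever

$$
\psi(K)\le(\rho-1)\theta\beta.\tag{17}
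$$

From its definition as a maximum, $\theta_p$ is nondecreasing in $p$. Hence $\theta\ge2/(3\sqrt3)>3/8$ and $\rho>8/5>\sqrt2$. Note also that $\psi$ is convex, that $\psi(1)=0$, and that $\psi'\le\theta$.

Suppose that $\alpha\le11\beta/3$, so that $K-1\le8\beta/3$. Since $(3/11)^r<1/8<\theta/3$,

$$
\psi(11/3)\le3\theta-1\le\frac{\theta^2}{1-\theta}=(\rho-1)\theta,
$$

where the second inequality is equivalent to $(2\theta-1)^2\ge0$. By convexity, $\psi(K)\le\frac38(K-1)(\rho-1)\theta$, and (17) follows.

Otherwise $v\le\rho\beta$ by (16). Let $u_0=p^{1/r}$. If $u\ge u_0$, then (14) gives $T\le1+\theta v\le R$. If $u<u_0$, we use $\theta u_0=r/p$ to obtain

$$
\psi(1+u_0)\le\frac rp+\frac1p-1=0.
$$

Thus $\psi\le0$ on $[1,1+u_0]$, and

$$
\psi(K)\le\theta\max\{0,\,K-1-u_0\}\le\theta\max\{0,\,v-\beta\}\le(\rho-1)\theta\beta,
$$

which is (17). Hence $z^*\le\rho_pz_P$, and the instance of Lemma 1 attains equality. ∎

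## 6. Conclusions

For quadratic facility location with Euclidean or other Ptolemaic distances, the perspective bound is always at least three quarters of the optimal value. Two facilities and one customer already form a worst case, so the interaction between many customers never makes the worst-case ratio larger. For every power $p\ge3$, the same instance is a worst case among all metrics.

Three questions remain open. We have not determined the gap for quadratic costs over all metrics, which lies in $[4/3,\,29/20]$. We have not treated exponents $2<p<3$. Finally, $\mu$ is defined by a linear program with exponentially many variables, so the proofs bound the integrality gap but do not give a polynomial-time rounding algorithm.
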